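\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\begin{document}

\title{A short proof for restarted Mirror Prox with relatively strongly monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof for restarted Mirror Prox}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Titov's estimates for restarted Mirror Prox with an inexact, relatively smooth and relatively strongly monotone operator. The restart rule has to be corrected, since the theorem is false for the printed one. With restarts from a Bregman centroid of the iterates, the proof is one telescoping sum, and the error term becomes $3\delta/\mu$, independent of the condition number.
\end{abstract}

\section*{Introduction}

In \cite[Theorem 2]{Titov}, Titov considered restarts of the adaptive Mirror Prox method \cite{Inex} for variational inequalities with relatively smooth and relatively strongly monotone operators. In the notation recalled below, he stated the following bounds on the accuracy and on the number of iterations:
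\begin{equation}\label{claim}
V(x_*,x_p)\le\varepsilon+\frac{\delta}{\mu}\Bigl(1+\frac{2\Omega L}{\mu}\Bigr),
\qquad
N\le\frac{2L\Omega}{\mu}\log_2\frac{R_0^2}{\varepsilon}.
\end{equation}
Versions of this theorem appear in \cite{STMA,Adapt}. The arguments in \cite{Titov,STMA} use an ergodic bound for Mirror Prox, a lemma on the decrease of the divergence, a comparison of the last iterate with all earlier ones, and an induction over rescaled prox-functions. A shorter route to a linear rate is due to Cohen, Sidford and Tian \cite[Proposition 3]{CST}, with adaptive versions in \cite{Adapt,ASAP}. It concerns a different method, whose second proximal step is modified, and it assumes exact strong monotonicity.

We keep the Mirror Prox iterations and the restart criterion of \cite{Titov}. Summing the one-step inequality gives an upper bound on a positive combination of divergences, evaluated at the solution. We restart from the minimizer of this combination, and the contraction is immediate. No comparison of iterates, sequence of radii or rescaling is needed.

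Our procedure thus differs from the printed one in the restart point and in keeping the prox-function fixed. Examples~\ref{ex1} and~\ref{ex2} show that \eqref{claim} is false with either of the printed choices, so what we prove is the corrected theorem. Its error term $3\delta/\mu$ is at most the one in \eqref{claim} when $\mu\le\Omega L$, in particular under the usual convention $\mu\le L$. Remarks~\ref{rem1} and~\ref{rem2} compare the two statements in detail.

The tools are known. Lemma~\ref{lem} combines Minty's argument \cite{Minty} with Nemirovski's one-step computation \cite{Nem}, in the relative form of \cite{Inex,CST}. The restart point is a sided Bregman centroid \cite{NN}. Minimizing an accumulated strongly convex model to obtain a linear rate is an idea used in \cite{NS,LFN}. If one restarts after every iteration and the constraints are inactive, our update coincides with that of \cite{CST}. Our contribution is the use of the centroid as the restart point, the resulting proof, and the examples.

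\medskip
Throughout, $X$ is a convex compact subset of a finite-dimensional normed space $E$. The prox-function $d$ is continuously differentiable and 1-strongly convex on $X$, and its Bregman divergence is
\[
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ge0 .
\]
Fix $L,\mu>0$ and $\delta\ge0$. As in \cite{Titov}, the operator $g:X\to E^*$ and its approximation $g_\delta:X\to E^*$ have the following properties for all $x,y,z\in X$.
\begin{enumerate}
\item Inexactness:
\begin{equation}\label{inex}
\langle g(y),x-y\rangle\le\langle g_\delta(y),x-y\rangle+\delta .
\end{equation}
\item Relative strong monotonicity:
\begin{equation}\label{mono}
\mu V(x,y)\le\langle g_\delta(y)-g_\delta(x),y-x\rangle+\delta .
\end{equation}
\item Relative smoothness:
\begin{equation}\label{smooth}
\langle g_\delta(y)-g_\delta(z),x-z\rangle\le LV(x,z)+LV(z,y)+\delta .
\end{equation}
\end{enumerate}
Neither operator is assumed to be continuous.

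\begin{definition}[Minty Variational Inequality]
A point $x_*\in X$ is called a solution if
\begin{equation}\label{VI}
\langle g(x),x-x_*\rangle\ge0\qquad\forall x\in X .
\end{equation}
\end{definition}

We fix a solution $x_*$. The only property of proximal steps that we use is the three-point inequality \cite{CT}. If $\psi$ is the sum of $a\,d$, where $a>0$, and an affine function, and $v$ minimizes $\psi$ on $X$, then
\begin{equation}\label{three}
\psi(v)+aV(u,v)\le\psi(u)\qquad\forall u\in X .
\end{equation}
Indeed, the right side minus the left side equals $\langle\nabla\psi(v),u-v\rangle$, which is nonnegative by the optimality of $v$.

Algorithm~\ref{UMP} lists the iterations used in \cite{Titov,Inex}.

\begin{algorithm}[ht]
\caption{Universal Mirror Prox (\texttt{UMP})}\label{UMP}
\begin{algorithmic}[1]
\REQUIRE $z_0\in X$, $L_0>0$, $\delta\ge0$, threshold $T>0$.
\STATE For $k=0,1,\dots$ take as $L_{k+1}$ the first of $L_k/2,\,L_k,\,2L_k,\dots$ for which the points
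\begin{align*}
w_k&=\arg\min_{x\in X}\{\langle g_\delta(z_k),x\rangle+L_{k+1}V(x,z_k)\},\\
z_{k+1}&=\arg\min_{x\in X}\{\langle g_\delta(w_k),x\rangle+L_{k+1}V(x,z_k)\}
\end{align*}
pass the test
\begin{equation}\label{test}
\langle g_\delta(z_k)-g_\delta(w_k),z_{k+1}-w_k\rangle
\le L_{k+1}\bigl(V(w_k,z_k)+V(z_{k+1},w_k)\bigr)+\delta .
\end{equation}
\STATE Stop at the first $n$ with $S_n:=\sum_{k=0}^{n-1}1/L_{k+1}\ge T$.
\ENSURE $z_n$, $w_0,\dots,w_{n-1}$ and $L_1,\dots,L_n$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem}
Every iteration of Algorithm~\ref{UMP} satisfies
\begin{equation}\label{step}
V(x_*,z_{k+1})+\frac{\mu}{L_{k+1}}V(x_*,w_k)\le V(x_*,z_k)+\frac{3\delta}{L_{k+1}} .
\end{equation}
\end{lemma}

\begin{proof}
Write $z,w,z',M$ for $z_k,w_k,z_{k+1},L_{k+1}$. By \eqref{three}, applied to the two proximal steps,
\begin{align*}
\langle g_\delta(z),w-z'\rangle&\le M\bigl(V(z',z)-V(w,z)-V(z',w)\bigr),\\
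\langle g_\delta(w),z'-x_*\rangle&\le M\bigl(V(x_*,z)-V(z',z)-V(x_*,z')\bigr).
\end{align*}
Adding these to \eqref{test} gives
\begin{equation}\label{upper}
\langle g_\delta(w),w-x_*\rangle\le M\bigl(V(x_*,z)-V(x_*,z')\bigr)+\delta .
\end{equation}
Now let $y=x_*+t(w-x_*)$ with $0<t<1$. Since $w-y$ is a positive multiple of $y-x_*$, inequality \eqref{VI} gives $\langle g(y),w-y\rangle\ge0$. Hence $\langle g_\delta(y),w-y\rangle\ge-\delta$ by \eqref{inex}, and \eqref{mono} yields
\[
\mu V(y,w)\le\langle g_\delta(w),w-y\rangle+2\delta .
\]
Let $t\to0$, so that $y\to x_*$, then apply \eqref{upper} and divide by $M$. \qed
\end{proof}

The restart rule of Algorithm~\ref{RUMP} comes from summing \eqref{step}. The function $\Phi$ in it is the sum of $(1+\mu S_n)d$ and an affine function. A restart therefore costs one proximal step and no evaluation of the operator.

\begin{algorithm}[ht]
\caption{\texttt{UMP} restarted from the Bregman centroid}\label{RUMP}
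\begin{algorithmic}[1]
\REQUIRE $x_0\in X$, $L_0>0$, $\delta\ge0$, $\mu>0$, $\Omega\ge1$, $R_0^2>\varepsilon>0$.
\STATE Put $P=\lceil\log_2(R_0^2/\varepsilon)\rceil$.
\FOR{$p=0,\dots,P-1$}
\STATE Run \texttt{UMP} from $z_0=x_p$ with initial guess $L_0$ and threshold $T=\Omega/\mu$.
\STATE Let $x_{p+1}$ be the minimizer on $X$ of
\[
\Phi(x)=V(x,z_n)+\sum_{k=0}^{n-1}\frac{\mu}{L_{k+1}}V(x,w_k).
\]
\ENDFOR
\ENSURE $x_P$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Assume \eqref{inex}--\eqref{smooth}, $V(x_*,x_0)\le\frac{1+\Omega}{2}R_0^2$ and $L_0\le2L$. Then the output $x_P$ of Algorithm~\ref{RUMP} and the total number $N$ of Mirror Prox iterations satisfy
\[
V(x_*,x_P)\le\varepsilon+\frac{3\delta}{\mu},
\qquad
N\le\Bigl\lceil\frac{2L\Omega}{\mu}\Bigr\rceil\Bigl\lceil\log_2\frac{R_0^2}{\varepsilon}\Bigr\rceil .
\]
In particular, the accuracy bound in \eqref{claim} holds if $\mu\le\Omega L$ or $\delta=0$.
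\end{theorem}

\begin{proof}
By \eqref{smooth}, every trial value $L_{k+1}\ge L$ passes \eqref{test}. So all $L_k\le2L$, hence $S_n\ge n/(2L)$, and each of the $P$ runs takes at most $\lceil2L\Omega/\mu\rceil$ iterations.

Apply \eqref{three} to the nonnegative function $\Phi$, and then sum \eqref{step} over the run:
\[
(1+\mu S_n)\,V(x_*,x_{p+1})\le\Phi(x_*)\le V(x_*,x_p)+3\delta S_n .
\]
Equivalently,
\begin{equation}\label{contr}
V(x_*,x_{p+1})-\frac{3\delta}{\mu}\le\frac{1}{1+\mu S_n}\Bigl(V(x_*,x_p)-\frac{3\delta}{\mu}\Bigr).
\end{equation}
In every run $1+\mu S_n\ge1+\Omega\ge2$. Therefore
\[
V(x_*,x_P)-\frac{3\delta}{\mu}\le\frac{V(x_*,x_0)}{(1+\Omega)^P}\le\frac{R_0^2}{2^P}\le\varepsilon ,
\]
as required. \qed
\end{proof}

The proof is complete. The rest of the note relates Theorem~\ref{main} to the printed statement.

\begin{remark}[Hypotheses]\label{rem1}
In \cite{Titov} it is assumed that $\|x_0-x_*\|\le R_0$ and that $d\le\Omega/2$ on the unit ball. Under the usual normalization $\min d=d(0)=0$, this gives $\Omega\ge1$ and bounds the initial divergence of $d_0(x)=R_0^2d((x-x_0)/R_0)$ by $\Omega R_0^2/2$. The argument there identifies this divergence with $V$. Our hypothesis on $V(x_*,x_0)$ follows from that bound, and also from the condition $V(x_*,x_0)\le R_0^2$ used in \cite{STMA,Adapt}.

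The convexity of $X$ and an upper bound on $L_0$ are implicit in \cite{Titov}. We use $L_0\le2L$ only to count iterations.

If $\delta>0$ and $\mu>\Omega L$, our error term is larger than the one in \eqref{claim}, and we do not claim the latter. Some restriction is necessary: by Example~\ref{ex3}, the printed term is false for $\mu>2\Omega L$. Since \eqref{smooth} is preserved when $L$ increases, one can always replace $L$ by $\max\{L,\mu/\Omega\}$.
\end{remark}

\begin{remark}[Rounding]\label{rem2}
The count in \eqref{claim} ignores rounding: the listing in \cite{Titov} makes more than $P$ runs with the same threshold. The unrounded count is also attainable, because \eqref{contr} holds for runs of any length. Let $V(x_*,x_0)\le\Omega R_0^2/2$, $L_0\le2L$, $\mu\le\Omega L$ and $\ell:=\log_2(R_0^2/\varepsilon)\ge2$. Put $a=\mu/(2L)\le\Omega/2$ and make $N=\lfloor\Omega\ell/a\rfloor$ runs of one iteration each. In each run $1+\mu S_1\ge1+a$. Bernoulli's inequality and $(1+\Omega)^3\ge4\Omega^2$ give
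\[
(1+a)^N\ge(1+\Omega)^{Na/\Omega}\ge(1+\Omega)^{\ell-1/2}\ge(1+\Omega)^{3/2}\,2^{\ell-2}\ge\frac{\Omega R_0^2}{2\varepsilon}.
\]
By \eqref{contr}, both inequalities in \eqref{claim} then hold exactly as written.
\end{remark}

\begin{example}[The restart point]\label{ex1}
The listing in \cite{Titov} restarts from $z_n$. The proof there restarts from $w_{n-1}$, and applies to the points $w_k$ a lemma proved for the points $z_k$. Both choices fail.

Let $X$ be the unit disc in $\mathbb C=\mathbb R^2$ and $d(x)=|x|^2/2$, so that rescaling does not change $V$. Take $g(x)=g_\delta(x)=\lambda x$ with $\lambda=1$ or $\lambda=e^{i\pi/3}$. Since $|\lambda|=1$ and $\operatorname{Re}\lambda\ge1/2$, conditions \eqref{inex}--\eqref{smooth} hold with $L=\mu=1$ and any $\delta\ge0$, and $x_*=0$. Let $x_0=R_0=\Omega=1$ and $L_0=2$. Every run accepts $L_1=1$ and stops after one iteration, with
\[
w_0=(1-\lambda)z_0,\qquad z_1=(1-\lambda+\lambda^2)z_0 .
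\]
For $\lambda=1$ we have $z_1=z_0$, and for $\lambda=e^{i\pi/3}$ we have $|w_0|=|z_0|$. So each of the two rules has an instance with $V(x_*,x_p)=1/2$ for all $p$. This contradicts \eqref{claim} for small $\varepsilon$ and $\delta$.
\end{example}

\begin{example}[Rescaling]\label{ex2}
Relative smoothness need not survive the passage from $d$ to $d_0$. Let $K\ge2$ be a power of two, $X=[1,2]$, and
\[
d(x)=\tfrac12x^2+\tfrac{K-1}{2}\max\{x-1,0\}^2,\qquad g(x)=g_\delta(x)=K(x-1).
\]
On $X$ we have $V(x,y)=K(x-y)^2/2$, so we may take $L=\mu=\Omega=1$, and $x_*=1$. Let $x_0=2$, $R_0^2=K$, $L_0=2$ and $\delta<1$. Then $d_0(x)=(x-2)^2/2$ on $X$.

Run \texttt{UMP} with the divergence of $d_0$. From $z_k=2$, a trial value $M\le K$ gives $w_k=1$ and $z_{k+1}=2$, and \eqref{test} reads $K\le M+\delta$. Hence $L_{k+1}=K$ for all $k$. The first run alone takes $K$ iterations, whereas \eqref{claim} allows only $2\log_2(K/\varepsilon)$ in total.
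\end{example}

\begin{example}[Small $L$]\label{ex3}
Let $X=[0,1]$, $d(x)=x^2/2$, $\delta>0$, $g(x)=\delta x$ and $g_\delta(x)=\delta(x-1)$. Conditions \eqref{inex}--\eqref{smooth} hold with $\mu=4\delta$ and every $L>0$, and $x_*=0$. Since $g_\delta(1)=0$, all iterates started at $x_0=1$ equal $1$, and $V(x_*,1)=2\delta/\mu$. For $\mu>2\Omega L$ and small $\varepsilon$, this exceeds the bound in \eqref{claim}.
\end{example}

\end{document}
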